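# The Optimal Propagation Error of Direction Alignment Inspection Is of Order √log T for Identical Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

AlignIns (Xu, Zhang and Hu, CVPR 2025) screens federated updates by their signs, their norms and their cosine with the global model. It comes with a bound on the propagation error, the distance between the attacked and the attack-free model after $T$ rounds. We determine how small this error can be for any rule that averages the updates whenever they agree in these three statistics.

We consider $\mu$-smooth convex losses, one local step, a constant step size $\beta/\mu$ with $1/T\le\beta\le1$, and an initial model and a minimizer of norm at most $R$. Even when the benign clients are identical and noiseless, a malicious fraction $\delta<1/2$ can force error $\Omega(\delta R\sqrt{\log(1+\beta T)})$. For known $\delta\le1/4$, a filter that reads only norms and cosines matches this bound, with an additional term linear in $T$ under noise or heterogeneity. The lower bound disproves the published bound for small learning rates. AlignIns itself is not optimal: with its default radii and at least two malicious clients, its worst-case error grows at least as a small power of $\beta T$.

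## 1. Introduction

In Federated Learning (FL) [4], a server trains a model from updates that it cannot verify. A malicious client can use this to move the model in a direction that the main task ignores, which is one way to plant a backdoor [7]. Many defenses therefore reduce each update to a few statistics and discard the outliers.

AlignIns [1] uses the cosine between an update and the global model (TDA) and the agreement of its largest coordinates with the majority sign (MPSA). It then clips the surviving updates at their median norm. Lemma 2 of [1] bounds the propagation error by a quantity that depends on the horizon only through the sum of the squared global learning rates. The bound is exponential in $T$ when that rate is one, and constant when the sum is bounded.

This leaves open what such inspection can actually guarantee. The cosine with the global *model* is an unusual statistic, because the model is a position and not a direction of progress. We show that it has a precise effect. An attacker who must match this cosine can only push orthogonally to the model, which slows the drift from polynomial to $\sqrt{\log T}$. The drift still does not stop, even if every sign must be matched too.

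Our contributions, all in the setting of the abstract, are as follows.

- ***A lower bound for all alignment-based rules.*** One attack, in dimension $O(\log(1+\beta T))$, forces error $\Omega(\delta R\sqrt{\log(1+\beta T)})$. Each malicious update has exactly the norm, the sign vector and the TDA value of the benign update (Theorem 1).
- ***A matching defense.*** For known $\delta\le1/4$ and identical noiseless benign clients, a simple filter attains this order. We also bound its error under noise and heterogeneity (Theorem 2).
- ***Two separations.*** Without TDA, the worst-case error is at least polynomial. The same holds for AlignIns with MPSA radius at most 2 and at least two malicious clients (Theorem 3).

These are worst-case statements, and the hard instances depend on $T$. They do not contradict the experiments of [1].

## 2. Background and Related Works

**Federated learning.** There are $n$ clients, of which $m=\delta n$ are malicious. The benign set is $\mathcal B$, and $\mathcal L$ is the average of the benign losses $\mathcal L_i$. In round $t$, a benign client sends $\Delta_i$, equal to $-\eta$ times a stochastic gradient of $\mathcal L_i$ at $\theta^t$. The server computes an aggregate $\widetilde\Delta$ and sets $\theta^{t+1}=\theta^t+\alpha\widetilde\Delta$.

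The attack-free model $\theta^{t,*}$ starts at $\theta^0$ and averages over $\mathcal B$ only. The *propagation error* is $\|\theta^T-\theta^{T,*}\|$.

**AlignIns.** The TDA score of $\Delta_i$ is $\langle\Delta_i,\theta^t\rangle/(\|\Delta_i\|\|\theta^t\|)$. Its MPSA score is the fraction of its $k$ largest coordinates, in absolute value, whose signs agree with $\operatorname{sgn}(\sum_l\operatorname{sgn}\Delta_l)$. An update survives if these scores lie within $\lambda_c$ and $\lambda_s$ population standard deviations of their respective medians. In particular, a score equal to the median passes. The default radii are $\lambda_c=\lambda_s=1$. Survivors are clipped at their median norm $c$ and averaged.

**Bounds on the propagation error.** The notion comes from SparseFed [2]. For $\mu$-smooth losses, Lemma 2 of [1] states
$$\|\theta^T-\theta^{T,*}\|\le\phi(T)(2+3\mu^2)^{\phi(T)}(\kappa+2\bar\nu),\qquad \phi(T)=\sum_{t=1}^T(\alpha^t)^2. \tag{1}$$
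Here $\alpha^t$ is the global learning rate of round $t$, and $\bar\nu$ is the gradient variance. For identical noiseless clients, $\kappa=8c^2(1+m/(n-2m))$. The later alignment-checking defense FedDAB [3] also has a bound exponential in $T$. Both analyses allow nonconvex losses and several local steps.

The standard lower bounds for robust aggregation [5, 6] scale with heterogeneity, so they vanish for identical clients. We know of no earlier lower bound on the propagation error of alignment inspection.

**Inexact gradient descent.** Norm clipping leaves the attacker an error proportional to the gradient. Such relative errors are studied in [10, 11, 12]. Our attacker faces additional sign and orthogonality constraints.

The closest precedent for our rate is the work of Gupta, Balakrishnan and Ramdas [9]. They show that the worst-case path length of exact gradient descent on quadratics scales as the square root of the logarithm of the condition number. Our bounds do not follow from theirs, since an attacker can lengthen the path.

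**Borrowed tools.** Imitating the statistics that a defender checks is an established attack principle [7, 8]. Our filter is a two-dimensional variant of mean-around-median [13]. That outliers mask one another by inflating the standard deviation is classical [14]. We also use smoothed maxima of affine functions as hard instances [15], and the usual potential function for gradient descent [16].

## 3. Our Attack and Defense

**Definition 1 (Alignment-based rule).** The *profile* of an update $\Delta$ in round $t$ is $(\|\Delta\|,\langle\Delta,\theta^t\rangle,\operatorname{sgn}\Delta)$. A rule is *alignment-based* if it returns the plain average whenever all $n$ profiles coincide.

On other inputs the rule is unrestricted, and it may use memory and randomness. AlignIns is alignment-based for every $k$, $\lambda_c$ and $\lambda_s$: equal profiles give equal TDA scores, MPSA scores of one, and no clipping. Rules that compare full updates, such as Krum or the coordinate-wise median, are outside the class.

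**The attack.** The attack runs in about $\log(\beta T)$ stages. The benign gradient shrinks by a constant factor from one stage to the next. Three groups of coordinates do the work.

*1) Fuel.* The attacker's budget is the norm of the benign update, so it vanishes once training ends. Each stage drains two fuel coordinates. The attacker refills the next $\Theta(1/\delta^2)$ of them, which is cheap in Euclidean norm because the push is spread out.

*2) Pump.* To match TDA, the attacker must offset every outward push by an inward one. It pushes inward on one of two pump coordinates while the benign gradient restores the other. The two swap roles in each stage, so the attacker never opposes a benign sign.

*3) Drift.* The remaining outward push goes into a coordinate that the loss almost ignores.

**The defense.** Algorithm 1 replaces the standard-deviation cutoff by a rank cutoff. It ignores signs.

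> **Algorithm 1: AlignTrim**
>
> **Input:** updates $\Delta_1,\dots,\Delta_n$, model $\theta^t$, number $m$.
>
> 1. Let $\hat\theta=\theta^t/\|\theta^t\|$, or $\hat\theta=0$ if $\theta^t=0$.
> 2. Let $\pi_i=(\|\Delta_i\|,\langle\Delta_i,\hat\theta\rangle)$, and let $\pi_{\rm med}$ be the coordinate-wise median of these points.
> 3. If all $\pi_i$ coincide, let $\mathcal S=[n]$. Otherwise let $\mathcal S$ consist of $n-m$ indices whose $\pi_i$ are closest to $\pi_{\rm med}$.
>
> **Output:** $\widetilde\Delta=|\mathcal S|^{-1}\sum_{i\in\mathcal S}\Delta_i$.

## 4. Propagation Error Analysis

**Assumption 1 (Convexity and scale).** The loss $\mathcal L$ is convex and $\mu$-smooth. It has a minimizer $\theta_{\rm opt}$, and $\|\theta^0\|,\|\theta_{\rm opt}\|\le R$.

**Assumption 2 (Step size).** Clients take one local step, and the rates $\alpha,\eta$ are constant in time. The number $\beta:=\alpha\eta\mu$ satisfies $1/T\le\beta\le1$.

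**Assumption 3 (Noise and heterogeneity).** Given the past, the benign stochastic gradients are independent and unbiased, with average variance at most $\bar\nu$. Also, $|\mathcal B|^{-1}\sum_{i\in\mathcal B}\|\nabla\mathcal L_i-\nabla\mathcal L\|^2\le\bar\zeta$ everywhere.

We call an instance *homogeneous* if all benign clients have the same loss and use exact gradients. Then $\bar\nu=\bar\zeta=0$.

### 4.1. Lower Bound for Alignment-Based Rules

**Theorem 1 (Unavoidable drift).** There is an absolute constant $c_0>0$ with the following property. Let $1\le m<n/2$ and $R>0$, and let Assumption 2 hold. Then there are a homogeneous instance satisfying Assumption 1, in dimension $O(\log(1+\beta T))$, and an attack under which all $n$ profiles coincide in every round. Under this attack, every alignment-based rule has
$$\|\theta^T-\theta^{T,*}\|\ge c_0\,\delta R\sqrt{\ln(1+\beta T)}.$$

*Proof.* See Appendix B.1.

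**Remark 1.** Theorem 1 disproves (1). Take $n=5$, $m=1$, $\mu=R=1$, $\eta=1/2$ and the static rate $\alpha=T^{-1/2}$. AlignIns keeps every update, so the hypotheses in [1] hold. Our instance has $c\le1$, and $\phi(T)=1$, so the right side of (1) is at most 80 for every $T$. The left side is unbounded, because $\beta T=\sqrt T/2$.

The induction in [1] uses $2+3\mu^2\alpha^2\le(2+3\mu^2)^{\alpha^2}$, which fails for $0<\alpha<1$. We do not contradict the exponential bound at $\alpha=1$.

### 4.2. Matching Upper Bound

The first lemma isolates what the cosine check provides: the part of the error that scales with the gradient is orthogonal to the model.

**Lemma 1 (Robustness of AlignTrim).** Let $1\le m\le n/4$ and $\rho=2m/(n-m)$. Let $\bar\Delta$ be the benign mean and $V=|\mathcal B|^{-1}\sum_{i\in\mathcal B}\|\Delta_i-\bar\Delta\|^2$. Then AlignTrim outputs $\bar\Delta+E+U$, where
$$\langle E,\theta^t\rangle=0,\qquad\|E\|\le\rho\|\bar\Delta\|,\qquad\|U\|\le13\sqrt{\delta V}.$$

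*Proof.* See Appendix B.2.

**Theorem 2 (Propagation error of AlignTrim).** Let $1\le m\le n/4$, and let Assumptions 1–3 hold. In every dimension and under every attack, AlignTrim satisfies
$$\mathbb E\|\theta^T-\theta^{T,*}\|\le C\Big(\delta R\sqrt{\ln(1+\beta T)}+\alpha\eta T\sqrt{\delta(\bar\nu+\bar\zeta)}\Big),$$
where $C$ is an absolute constant.

*Proof.* See Appendix B.3.

AlignTrim is alignment-based, so the two theorems combine.

**Corollary 1 (Optimal rate).** Let $1\le m\le n/4$, and let Assumption 2 hold. Over homogeneous instances of all dimensions satisfying Assumption 1, the minimax propagation error of alignment-based rules is
$$\Theta\Big(\frac mn\,R\sqrt{\ln(1+\beta T)}\Big),$$
with absolute constants.

**Remark 2.** The attack matches every sign, while the optimal defense reads none. Sign inspection therefore does not improve the minimax order. We make no optimality claim for the second term in Theorem 2.

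### 4.3. Polynomial Error of AlignIns

**Theorem 3 (Separations).** Let $m<n/2$, $R>0$ and $\beta T\ge3001$, and let Assumption 2 hold. Consider either of the following cases.

(a) The rule returns the plain average whenever all updates share their norm and sign vector, and $m\ge1$. Put $\chi=1$.

(b) The rule is AlignIns with any $k$, $\lambda_c>0$ and $\lambda_s\le2$, and $m\ge2$. Put $\chi=\min\{1,\lambda_c\sqrt\delta/7\}$.

Let $\psi=\delta^2\chi^2/1000$. Then there are a homogeneous instance satisfying Assumption 1 with $\theta_{\rm opt}=0$, and an attack, such that
$$\|\theta^T-\theta^{T,*}\|\ge\tfrac12\psi R\,(\beta T)^\psi.$$

*Proof.* See Appendix B.4.

**Remark 3.** The exponent $\psi$ is small and has not been optimized. By contrast, for $m\le n/4$ the error of AlignTrim on homogeneous instances with $\theta_{\rm opt}=0$ is at most $17R$ for all $T$ (Appendix B.3).

## 5. Conclusion

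For identical noiseless convex clients, one local step and $m\le n/4$, the best propagation error available to alignment inspection has order $(m/n)R\sqrt{\log(1+\beta T)}$. The cosine with the global model is needed to reach this rate, and signs do not improve it. The standard-deviation cutoff of AlignIns loses it. The optimal dependence on heterogeneity, and the case of several local steps, remain open.

# Supplementary Material

## A. Proof Preliminaries

### A.1. Attack Model, Normalization and Useful Facts

In Theorem 2, malicious clients may send arbitrary vectors after seeing all benign updates. In Theorems 1 and 3, they know the benign loss. The attack in Theorem 1 does not depend on which alignment-based rule is used.

From now on, we multiply every update by $\alpha$. This preserves equality of profiles and commutes with AlignIns and AlignTrim. Put
$$x_t=\theta^t-\theta_{\rm opt},\qquad f(x)=\alpha\eta\big(\mathcal L(\theta_{\rm opt}+x)-\mathcal L(\theta_{\rm opt})\big).$$
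Then $f$ is convex and $\beta$-smooth, with minimum $f(0)=0$. The aggregate is added directly to $x_t$. On a homogeneous instance, the benign update is $-\nabla f(x_t)$.

We use two standard facts [17].

**(F1)** We have $f(x)\le\langle\nabla f(x),x\rangle$ and $f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+\frac\beta2\|y\|^2$. Since $\beta\le1$, the map $x\mapsto x-\nabla f(x)$ is nonexpansive.

**(F2)** If $\varphi$ is finite and convex, then $x\mapsto\min_y\{\varphi(y)+\frac\beta2\|x-y\|^2\}$ is convex and $\beta$-smooth. It has the same minimum and minimizers as $\varphi$. Its gradient at $x$ equals $g$ if and only if $g\in\partial\varphi(x-g/\beta)$.

### A.2. A Scripted Trajectory

We first prescribe points and gradients, and then fit a convex loss to them.

**Parameters.** Fix integers $N,M\ge1$ and reals $a>0$, $w\in[1/2,1]$, $q\in[1,1.01]$ and $p\in[0,0.1]$, with $q=1$ or $p=0$. Name the standard basis vectors of $\mathbb R^{2N+4}$ as follows:

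- $\mathbf e_0,\dots,\mathbf e_N$ (fuel);
- $\mathbf z_0,\mathbf z_1$ (pump), with indices read modulo 2;
- $\mathbf o_0,\dots,\mathbf o_{N-1}$ (used to match norms);
- $\mathbf b$ (drift).

Write $x[\mathbf e]$ for a coordinate and $\mathbf 1$ for the all-ones vector. Put $a_i=aq^i$. For a small $\varepsilon>0$ and $0\le j<N$, put
$$T_j=5^j\lceil3000/\beta\rceil,\qquad\gamma_j=\frac{a_j}{wT_j},$$
$$H_j=\mathbf e_j+q\mathbf e_{j+1}-p\mathbf z_j-\varepsilon(\mathbf 1-2\mathbf z_{j+1}),\qquad G_j=\gamma_jH_j,$$
$$Q_j=\frac2M\sum_{i=j+2}^{\min\{j+M+1,N\}}q^{i-j}\mathbf e_i-p\mathbf z_{j+1}.$$

Let $Y$ be the continuous tent function that vanishes outside $(-M-1,1)$, has $Y(-1)=2$, and is linear on $[-M-1,-1]$ and $[-1,1]$.

**The script.** Start at $x_0=\sum_ia_iY(-i)\mathbf e_i$. Stage $j=0,\dots,N-1$ has two phases.

*Attack phase.* For $T_j$ rounds, set
$$x_{t+1}=x_t+w\gamma_j(Q_j-H_j)+\xi_t. \tag{2}$$
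Here $\xi_t$ is any vector in $\operatorname{span}(\mathbf o_j,\mathbf b)$ with $\|\xi_t\|\le2\gamma_j$, and it may depend on the past. Prescribe $g_t=G_j$ throughout this phase, including at its last point.

*Transition phase* (only for $j<N-1$). Let $d_j=G_j-G_{j+1}$. Starting with $\vartheta_t=1$, iterate
$$g_t=G_{j+1}+\vartheta_td_j,\qquad x_{t+1}=x_t-g_t,\qquad\vartheta_{t+1}=\max\Big\{0,\ \vartheta_t-\beta\frac{\langle d_j,g_t\rangle}{\|d_j\|^2}\Big\}. \tag{3}$$
Stage $j+1$ begins when $\vartheta_t=0$.

The *progress* $s_t$ in stage $j$ is $j$ plus the completed fraction of its attack phase. Constants in $O(\varepsilon)$ may depend on all fixed parameters, but not on the $\xi_t$. We always choose $\varepsilon$ after the other parameters.

**Lemma 2 (Realization).** For all sufficiently small $\varepsilon$ and every choice of the $\xi_t$, the following hold.

1. We have $1.4\le\|H_j\|<1.5$. The vector $-G_j$ is negative on $\mathbf e_j,\mathbf e_{j+1},\mathbf z_{j+1}$ and positive on all other coordinates.
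2. Each transition lasts at most $17/\beta$ rounds.
3. At all times, $|x_t[\mathbf e_i]-a_iY(s_t-i)|\le0.03a$ and $|x_t[\mathbf z_i]|\le0.2a$.
4. There is a convex $\beta$-smooth $f$, with minimum $f(0)=0$, such that $\nabla f(x_t)=g_t$ along the script. At every point, the $\mathbf o_j$ and $\mathbf b$ coordinates of $-\nabla f$ lie in $[0,\varepsilon\gamma_0]$.

*Proof.* **Parts 1 and 2.** At $\varepsilon=0$, we have $\|H_j\|^2\in[2,2.04]$ and $\langle H_j,H_{j+1}\rangle=q$. Part 1 follows from this and the definition of $H_j$.

Since $\gamma_{j+1}/\gamma_j=q/5$, at $\varepsilon=0$ we also have
$$\langle d_j,G_{j+1}\rangle=\gamma_j^2\frac{q^2}5\Big(1-\frac{\|H_j\|^2}5\Big)\ge0.118\gamma_j^2,\qquad\|d_j\|^2\le1.75\gamma_j^2.$$
For small $\varepsilon$, this gives $\langle d_j,g_t\rangle\ge\|d_j\|^2/16$ in (3). Hence $\vartheta_t$ reaches zero within $\lceil16/\beta\rceil\le17/\beta$ rounds.

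**Part 3.** We have $\gamma_0/\beta\le a/1500$. The total length of all transition moves is therefore at most
$$\frac{17}\beta\cdot1.5\sum_j\gamma_j\le\frac{32\gamma_0}\beta<0.022a. \tag{4}$$

Now ignore these moves and the $\varepsilon$ terms. At constant speed, attack phase $j$ lowers fuel coordinates $j$ and $j+1$ by $a_j$ and $a_{j+1}$. It raises each fuel coordinate $i\in[j+2,j+M+1]$ by $2a_i/M$. So fuel coordinate $i$ equals $a_iY(s_t-i)$.

If $p>0$, then $q=1$, and the phase adds $pa(\mathbf z_j-\mathbf z_{j+1})$. Consecutive pump moves cancel, so both pump coordinates stay in $[-pa,pa]$. Restoring the ignored terms proves Part 3.

**Part 4.** Let $y_t=x_t-g_t/\beta$, so that $\|y_t-x_t\|\le0.001a$. Put $\Psi(u)=Y(u)+Y(u-1)$. Then $\Psi\le4$ everywhere, $\Psi(u)=3-2u$ on $[0,1]$, and $\Psi(u)=0$ for $u\ge2$. The description above and (4) give, for every $i<N$,
$$\Big|\frac{\langle H_i,y_t\rangle}{a_i}-\Psi(s_t-i)\Big|\le2(q^2-1)+p^2+1.5(0.023)+O(\varepsilon)\le0.1. \tag{5}$$

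Define $\ell_j(y)=\gamma_j(\langle H_j,y\rangle-c_ja_j)$, choosing the offsets backwards. Set $c_{N-1}=1/2$. For $j<N-1$, choose $c_j$ so that $\ell_j(y_t)=\ell_{j+1}(y_t)$ at the last point of attack phase $j$.

Write $F_j=\gamma_ja_j$, so that $F_{j+1}/F_j=q^2/5\in[0.2,0.205]$. By (5) at progress $j+1$,
$$c_j=1+\iota-\frac{q^2}5(3+\iota'-c_{j+1})\quad\text{for some }|\iota|,|\iota'|\le0.1.$$
Backward induction gives $c_j\in[0.3,0.7]$. Hence, whenever $s_t\in[j,j+1]$,
$$\ell_j(y_t)\ge0.2F_j,\qquad\ell_i(y_t)\le3.8F_i<0.2F_j\quad(i\ge j+2),\qquad\ell_i(y_t)<0\quad(i\le s_t-2). \tag{6}$$

Let $\varphi=\max\{0,\ell_0,\dots,\ell_{N-1}\}$. We claim that $g_t\in\partial\varphi(y_t)$ along the script.

In transition $j$, (3) gives
$$\langle d_j,y_{t+1}-y_t\rangle=-\langle d_j,g_t\rangle+(\vartheta_t-\vartheta_{t+1})\|d_j\|^2/\beta.$$
This is zero if $\vartheta_{t+1}>0$, and nonpositive in the last round. So $\ell_j=\ell_{j+1}$ while $\vartheta_t>0$. Since $s_t=j+1$, both pieces are maximal by (6), and $g_t$ is a convex combination of their gradients. Moreover, $\ell_j\le\ell_{j+1}$ when stage $j+1$ begins.

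In attack phase $j$, the points $y_t$ and $x_t$ have the same increments. At $\varepsilon=0$, every $H_i$ is orthogonal to $\xi_t$. Whenever the indices exist, we also have
$$\langle H_{j-1},Q_j-H_j\rangle=p^2-q,\quad\langle H_j,Q_j-H_j\rangle=-\|H_j\|^2,\quad\langle H_{j+1},Q_j-H_j\rangle\ge-q.$$
Thus both $H_{j-1}-\frac q5H_j$ and $H_j-\frac q5H_{j+1}$ have inner product below $-1/2$ with $Q_j-H_j$. For small $\varepsilon$, both $\ell_{j-1}-\ell_j$ and $\ell_j-\ell_{j+1}$ therefore decrease during the phase. The first starts nonpositive, and the second ends at zero. Together with (6), this shows that $\ell_j$ is maximal throughout the phase. The claim follows.

Apply (F2) to $\varphi$ to obtain $f$. Since $\varphi\ge0=\varphi(0)$, the origin is a minimizer. The claim gives $\nabla f(x_t)=g_t$. Every gradient of $f$ lies in $\operatorname{conv}\{0,G_0,\dots,G_{N-1}\}$, which gives the last assertion. ∎

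**Number of stages.** In both lower bounds we take $N=\max\{1,\lfloor\log_5(T/T_0)\rfloor\}$. Since $\beta T_0\le3001<5^5$,
$$N\ge\log_5(\beta T)-6,\qquad12N\ge\ln(1+\beta T). \tag{7}$$
Also $N=O(\log(1+\beta T))$.

If $T\ge T_0$, the script fits within $T$ rounds. Indeed, it lasts $T_0$ rounds for $N=1$, and at most $5^NT_0$ rounds in general. During transitions and after the script, all malicious clients send the benign update.

## B. Proofs of the Main Results

### B.1. Proof of Theorem 1

Use Lemma 2 with
$$q=1,\quad p=\frac\delta5,\quad w=1-\frac\delta2,\quad M=\Big\lceil\frac{100}{\delta^2}\Big\rceil,\quad a=\frac r{\sqrt K},$$
where $K=\min\{M,N\}$ and $r=R/55$. Set $\theta_{\rm opt}=30r(\mathbf z_0+\mathbf z_1+\mathbf b)$.

The vector $x_0$ has at most $K+1$ nonzero entries, each at most $2a$. So $\|x_0\|\le3r$. Since $\|\theta_{\rm opt}\|\le52r$, the norm bounds in Assumption 1 hold.

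**The malicious update.** Consider a round of attack phase $j$. Write $\gamma=\gamma_j$, $\theta=\theta_{\rm opt}+x_t$ and $v=-G_j$. Every malicious client sends
$$u=u_0+A\mathbf o_j+B\mathbf b,\qquad u_0=\frac v2+\frac{w\gamma}\delta Q_j,$$
with $A\in[0,1.5\gamma]$ and $B\in[0,0.3\gamma]$ chosen below.

By Lemma 2(1), $\operatorname{sgn}u=\operatorname{sgn}v$. The average $(1-\delta)v+\delta u$ is the step (2), with $\xi_t=\delta(A\mathbf o_j+B\mathbf b)$. Inductively, the earlier choices give
$$\theta[\mathbf b]\ge30r,\qquad0\le\theta[\mathbf o_j]\le1.5\delta a/w+O(\varepsilon)\le1.1r. \tag{8}$$

**Matching the inner product.** We have $u_0-v=\gamma(\frac12H_j+\frac w\delta Q_j)$. The contribution of $\theta_{\rm opt}$ is
$$\Big\langle\tfrac12H_j+\tfrac w\delta Q_j,\theta_{\rm opt}\Big\rangle=-3\delta r-6wr+O(\varepsilon)=-6r+O(\varepsilon).$$
By Lemma 2(3), the fuel coordinates of $x_t$ are at most $2.1a$ in absolute value. Therefore
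$$\tfrac12|\langle H_j,x_t\rangle|\le2.2r,\qquad\tfrac w\delta|\langle Q_j,x_t\rangle|\le\frac{4.2aK}{\delta M}+0.04a\le0.46r.$$
It follows that $\langle v-u_0,\theta\rangle\in[3\gamma r,9\gamma r]$.

For each $A\in[0,1.5\gamma]$, define $B=B(A)$ by
$$B\,\theta[\mathbf b]=\langle v-u_0,\theta\rangle-A\,\theta[\mathbf o_j].$$
Then $\langle u,\theta\rangle=\langle v,\theta\rangle$. By (8),
$$B\,\theta[\mathbf b]\ge\gamma r,\qquad B\le0.3\gamma. \tag{9}$$

**Matching the norm.** We have $\|Q_j\|^2\le4/M+p^2\le0.08\delta^2$. At $A=0$, it follows that $\|u\|\le\|v\|/2+0.6\gamma<\|v\|$. At $A=1.5\gamma$, we have $\|u\|\ge u[\mathbf o_j]\ge1.5\gamma>\|v\|$. By continuity, some $A$ gives $\|u\|=\|v\|$.

This defines the script without reference to $f$. Take $f$ from Lemma 2(4), and give every benign client the loss $f(\theta-\theta_{\rm opt})/(\alpha\eta)$. All profiles coincide in every round, so every alignment-based rule follows the script. Before multiplication by $\alpha$, every update has norm at most $1.5\gamma_0/\alpha\le\eta\mu R$, as used in Remark 1.

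**The drift.** By (9), each attack round increases $\theta[\mathbf b]^2$ by at least $2\delta\gamma_jr$. A full stage therefore increases it by at least $2\delta ar$. No other round decreases $\theta[\mathbf b]$.

Let $\varrho=\delta\sqrt N$ and $\omega=\min\{1,T/T_0\}\ge1/3001$. The factor $\omega$ covers the case in which the only stage is cut short. Since $\sqrt M\le11/\delta$,
$$\theta^T[\mathbf b]^2-(30r)^2\ge\frac{2\omega\delta Nr^2}{\sqrt K}\ge2\omega r^2\max\Big\{\varrho,\frac{\varrho^2}{11}\Big\}\ge\omega r^2\Big(\varrho+\frac{\varrho^2}{11}\Big).$$
Hence $\theta^T[\mathbf b]\ge30r+\omega\varrho r/60$. By Lemma 2(4), $\theta^{T,*}[\mathbf b]\le30r+\varepsilon\gamma_0T$. For small $\varepsilon$, the propagation error is thus at least $\omega\delta r\sqrt N/120$. Now apply (7). ∎

### B.2. Proof of Lemma 1

Let $\bar\pi=(\|\bar\Delta\|,\langle\bar\Delta,\hat\theta\rangle)$. Each coordinate of $\pi_i-\bar\pi$ is at most $\|\Delta_i-\bar\Delta\|$ in absolute value. In each coordinate, at least $n/2-m\ge n/4$ benign values lie weakly on either side of the median. Hence $\|\pi_{\rm med}-\bar\pi\|^2\le8V$.

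Let $\mathcal K=\mathcal S\setminus\mathcal B$ and $\mathcal O=\mathcal B\setminus\mathcal S$. Both have size at most $m$, and
$$\sum_{i\in\mathcal K}\|\pi_i-\pi_{\rm med}\|\le\sum_{i\in\mathcal O}\|\pi_i-\pi_{\rm med}\|.$$
Indeed, both sides vanish if all $\pi_i$ coincide. Otherwise $|\mathcal K|=|\mathcal O|$, and $\mathcal S$ contains the closest points.

Cauchy–Schwarz gives $\sum_{i\in\mathcal O}\|\Delta_i-\bar\Delta\|\le\sqrt{mnV}$. With $D_i=\|\pi_i-\bar\pi\|$ and $m\le n/4$, we obtain
$$\sum_{i\in\mathcal K}D_i\le2m\sqrt{8V}+\sqrt{2mnV}\le4.25\sqrt{mnV}.$$

For $i\in\mathcal K$, the component of $\Delta_i-\bar\Delta$ along $\hat\theta$ has norm at most $D_i$. The orthogonal component has norm at most $2\|\bar\Delta\|+D_i$. Shortening the latter if necessary, write $\Delta_i-\bar\Delta=E_i+U_i$ with
$$E_i\perp\theta^t,\qquad\|E_i\|\le2\|\bar\Delta\|,\qquad\|U_i\|\le2D_i.$$

The deviations $\Delta_i-\bar\Delta$ over $\mathcal S\cap\mathcal B$ sum to minus those over $\mathcal O$. Put $E=|\mathcal S|^{-1}\sum_{i\in\mathcal K}E_i$, and let $U$ be the rest of the error. Then $\|E\|\le\rho\|\bar\Delta\|$ and $\|U\|\le9.5\sqrt{mnV}/(0.75n)\le13\sqrt{\delta V}$. ∎

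### B.3. Proof of Theorem 2

Let $g_t=\nabla f(x_t)$, and write the benign mean as $-g_t+\Xi_t$. By Assumption 3 and $m\ge1$,
$$\mathbb E\|\Xi_t\|^2\le\frac{(\alpha\eta)^2\bar\nu}{n-m}\le\tfrac43\delta(\alpha\eta)^2\bar\nu,\qquad\mathbb EV\le(\alpha\eta)^2(\bar\nu+\bar\zeta).$$

Apply Lemma 1, shorten $E$ by at most $\rho\|\Xi_t\|$, and move the difference and $\Xi_t$ into $U$. This gives
$$x_{t+1}=x_t-g_t+E_t+U_t,\qquad E_t\perp\theta^t,\qquad\|E_t\|\le\rho\|g_t\|.$$
Here $\rho\le2/3$ and $\mathbb E\|U_t\|^2=O(\delta(\alpha\eta)^2(\bar\nu+\bar\zeta))$.

**One step.** We have $\|E_t+U_t\|^2\le\frac98\|E_t\|^2+9\|U_t\|^2$. By (F1) and $\beta\le1$,
$$f(x_{t+1})-f(x_t)\le-\tfrac12\|g_t\|^2+\tfrac12\|E_t+U_t\|^2\le-\tfrac14\|g_t\|^2+4.5\|U_t\|^2.$$
Orthogonality gives $\langle E_t,x_t\rangle=-\langle E_t,\theta_{\rm opt}\rangle$, which does not grow with $\|x_t\|$. Therefore
$$\|x_{t+1}\|^2-\|x_t\|^2\le-2f(x_t)+2\rho\|\theta_{\rm opt}\|\|g_t\|+2\|U_t\|\|x_t\|+6\|g_t\|^2+2\|U_t\|^2.$$

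Put $\tau_t=t+48/\beta$ and $\Phi_t=\|x_t\|^2+\tau_tf(x_t)$. Combine the two estimates, use $6\le\tau_{t+1}/8$, and apply Young's inequality to the term linear in $\|g_t\|$:
$$\Phi_{t+1}-\Phi_t\le-\frac{\tau_{t+1}}{16}\|g_t\|^2+\frac{16\rho^2\|\theta_{\rm opt}\|^2}{\tau_{t+1}}+2\|U_t\|\|x_t\|+5\tau_{t+1}\|U_t\|^2. \tag{10}$$

**Summation.** Define
$$\Lambda=\sum_{t=1}^T\frac1{\tau_t}\le\ln(1+\beta T),\qquad Z^2=\tau_T\sum_{t<T}\|U_t\|^2,\qquad X=\max_{t\le T}\|x_t\|.$$
Then $\sum_{t<T}\|U_t\|\le Z$ and $\Phi_0\le25\|x_0\|^2\le100R^2$. Summing (10) shows that both $X^2$ and $\frac1{16}\sum_{t<T}\tau_{t+1}\|g_t\|^2$ are at most
$$W:=100R^2+16\rho^2\|\theta_{\rm opt}\|^2\Lambda+2ZX+5Z^2.$$
Using $2ZX\le W/2+2Z^2$ and then Cauchy–Schwarz, we get
$$\sqrt W\le15R+6\rho\|\theta_{\rm opt}\|\sqrt\Lambda+4Z,\qquad\sum_{t<T}\|g_t\|\le4\sqrt{\Lambda W}.$$

**Comparison.** Let $\tilde x_t$ be exact gradient descent from $x_0$. Its update map is nonexpansive and fixes the origin. Hence
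$$\|x_T-\tilde x_T\|\le\min\big\{4\rho\sqrt{\Lambda W}+Z,\ \sqrt W+2R\big\}. \tag{11}$$
Use the first bound if $\rho\sqrt\Lambda\le1$, and the second otherwise. In both cases the result is at most $84\rho R\sqrt\Lambda+17Z$.

By nonexpansiveness again, the attack-free iterate differs from $\tilde x_T$ by at most the sum of its noise norms. This sum has expectation $O(\alpha\eta T\sqrt{\delta\bar\nu})$. Since $\tau_T\le49T$, we also have $\mathbb EZ=O(\alpha\eta T\sqrt{\delta(\bar\nu+\bar\zeta)})$. The theorem follows from $\rho\le8\delta/3$.

On a homogeneous instance with $\theta_{\rm opt}=0$, we have $Z=0$. The second bound in (11) is then at most $17R$, as stated in Remark 3. ∎

### B.4. Proof of Theorem 3

Designate $m_0$ malicious clients as decoys, with $m_0=0$ in case (a) and $m_0=\lfloor m/2\rfloor$ in case (b). Put
$$\delta'=\frac{m-m_0}{n-m_0}\in[\delta/2,\delta],\qquad h=1-\frac{\chi^2}4.$$
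Set $\theta_{\rm opt}=0$, and use Lemma 2 with
$$p=0,\quad M=\Big\lceil\frac{576}{\delta^2\chi^2}\Big\rceil,\quad q=1+\frac1M,\quad w=1-\delta'+\delta'h,\quad a=\frac R{6\sqrt M}.$$
Then $\|x_0\|\le2aq^M\sqrt{M+1}\le R$ and $\|Q_j\|\le2q^{M+1}/\sqrt M\le\delta\chi/4$.

**The malicious update.** In attack phase $j$, let $v=-G_j$. The malicious clients other than the decoys send
$$u=hv+\frac{w\gamma_j}{\delta'}Q_j+A\mathbf o_j.$$
The three summands are orthogonal up to $O(\varepsilon)$, and the second has norm at most $\chi\gamma_j/2$. Also $(1-h^2)\|v\|^2\ge0.49\chi^2\gamma_j^2$. So some $A\in[\chi\gamma_j/3,1.5\gamma_j]$ gives $\|u\|=\|v\|$.

By Lemma 2(1), $\operatorname{sgn}u=\operatorname{sgn}v$ and $\langle u,v\rangle\ge h\|v\|^2$. Hence
$$\|u-v\|\le\chi\|v\|. \tag{12}$$
The vector $(1-\delta')v+\delta'u$ is the step (2), with $\xi_t=\delta'A\mathbf o_j$. In case (a), the rule outputs this vector by assumption.

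**AlignIns has the same output.** In case (b), the decoys send $\theta^t/\|\theta^t\|-2\mathbf b$. Lemma 2(3) gives $\|\theta^t\|\ge x_t[\mathbf e_{j+1}]\ge0.97a$, and we have $\theta^t[\mathbf b]=O(\varepsilon)$. So a decoy's TDA score is $1/\sqrt5+O(\varepsilon)\ge0.4$. Its largest coordinate in absolute value is $\mathbf b$, where it is negative.

Since $v$ has no zero coordinates, the majority sign is $\operatorname{sgn}v$, which is positive on $\mathbf b$. Thus $u$ and $v$ have MPSA score one, while the decoys share a smaller score. That score lies $n/\sqrt{m_0(n-m_0)}>2\ge\lambda_s$ standard deviations from the median, so the decoys are rejected.

The median TDA score is the benign score, which is nonpositive by (F1). The variance of $n$ numbers is $n^{-2}$ times the sum of their squared differences over unordered pairs. Since $m_0\ge m/3$, the variance $\sigma^2$ of the TDA scores satisfies
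$$\sigma^2\ge\frac{0.16\,m_0(n-m)}{n^2}\ge\frac\delta{49}.$$
By (12), the score of $u$ is within $\chi\le\lambda_c\sigma$ of the median. All copies of $u$ and $v$ therefore survive. They have equal norms, so clipping changes nothing.

**The drift.** With the loss from Lemma 2(4), the run follows the script in both cases. The last stage adds at least $\delta'\chi a_{N-1}/3$ to coordinate $\mathbf o_{N-1}$, and no round decreases that coordinate. In the attack-free run it is at most $\varepsilon\gamma_0T$. Since $\sqrt M\le25/(\delta\chi)$,
$$\|\theta^T-\theta^{T,*}\|\ge\frac{\delta^2\chi^2R}{900}\,q^{N-1}-O(\varepsilon).$$

Finally, $\log_5q\ge1/((M+1)\ln5)\ge\psi$. By (7), $q^{N-1}\ge q^{-7}(\beta T)^\psi\ge0.9(\beta T)^\psi$. Taking $\varepsilon$ small completes the proof. ∎
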